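# Sharp Transition Times for Softmin Energy Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Softmin Energy dynamics is a swarm method for non-convex optimization in which $n$ noisy particles descend a smoothed minimum of their objective values. The known bound on its effective barrier grows quadratically with the physical barrier $f^*$. We determine the effective barrier exactly for exit from bounded domains. For every $n\ge2$ and every inverse temperature $\beta>0$, it is smaller than both $f^*$ and $n/(e(n-1)\beta)$. We prove an exponential exit law and an Eyring–Kramers formula with sharp prefactor. Both hold uniformly over subexponentially large swarms and need no non-degeneracy of the saddles. We also find the optimal landscape-independent bound on the relaxation exponent. Finally, we show that the earlier transition-time theorem fails on the double well because its basins are unbounded.

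## 1 Introduction

A noisy gradient method needs a time of order $e^{f^*/\sigma}$ to leave a local minimum, where $f^*$ is the height of the surrounding barrier and $\sigma$ is the noise intensity. Interaction between several copies of the process can shorten this time. Saviozzi, Agazzi, Carlei and Romito [1] couple $n$ particles $\mathbf x=(x_1,\dots,x_n)$ through the Softmin Energy
$$
J_\beta(\mathbf x)=\sum_{k=1}^n w_kf(x_k),\qquad w_k=\frac{e^{-\beta f(x_k)}}{\sum_je^{-\beta f(x_j)}},
$$
and study the diffusion
$$
d\mathbf x_t=-n\nabla J_\beta(\mathbf x_t)\,dt+\sqrt{2\sigma}\,dB_t. \tag{1}
$$

Their main result [1, Theorem 3.1] concerns a swarm started at a local minimum of value $0$. It assumes that $n$ is fixed and large and that the exit saddles of $nJ_\beta$ are isolated and non-degenerate. It asserts that the exponent of the mean exit time from the basin is at most
$$
\overline V_\beta=\max\Big\{\frac n{2(n-1)\beta},\ \frac\beta2\Big(f^*-\frac1\beta\Big)_+^2\Big\}.
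$$
This can improve on Langevin dynamics only if $\beta f^*<2+\sqrt3$. The sharp rate is left open in [1]. We find that rate together with its prefactor.

### 1.1 Contribution

**The Exact Barrier.** Let $W$ be the Lambert function. The first exit of a particle from a bounded domain has exponent
$$
V_{n,\beta}=\max_{0\le r\le f^*}\frac{nr}{1+(n-1)e^{\beta r}}\ \le\ \frac n\beta\,W\Big(\frac1{e(n-1)}\Big). \tag{2}
$$
The quadratic term of $\overline V_\beta$ disappears, and the acceleration over Langevin dynamics holds for all $\beta$ and all $n\ge2$.

**An Eyring–Kramers Law Uniform in the Swarm Size.** Theorem 3.2 identifies the exit rate up to a factor $1+o(1)$ whenever $\sigma\log n\to0$. The rate is a one-particle capacity times an explicit factor due to the other particles. Theorem 3.3 evaluates the capacity.

**Global Relaxation.** On the torus, the inverse spectral gap has exponent at most $nW(1/e)/\beta$ for every smooth objective. This constant is optimal (Theorem 3.6).

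**The Role of Boundedness.** Our hypotheses differ from those of [1], which allows unbounded basins and states its conclusion for a tagged particle. Some change is necessary: on the double well, the tagged mean exit time is infinite (Proposition 4.1).

### 1.2 Related work

**Barrier reduction.** The model, the picture of a single escaping particle, and the equation for the one-particle saddle come from [1]. Chaudru de Raynal et al. [2] reduce exit exponents through repulsive McKean–Vlasov interactions. Choi and Wang [3] reduce barriers by modifying the landscape.

**Sharp metastability.** In fixed dimension, exponential exit laws go back to Day [4], and the capacity approach to Eyring–Kramers formulas to Bovier et al. [5]. Assal, Bony and Michel [6] compute small eigenvalues for confining Morse–Bott potentials. Avelin, Julin and Viitasaari [7] and Avelin and Julin [8] estimate capacities at degenerate saddles. For fixed $n$, our explicit prefactors have the form these theories predict. We borrow from [7, 8] the proof that equilibrium potentials are almost constant in valleys, and the electrical network description. The use of almost constant resolvents follows Landim, Marcondes and Seo [9].

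**Large systems.** Estimates with a growing number of particles are known for coupled bistable systems [10, 11], where the particles switch wells together. Here a single particle escapes. Our main step is to integrate out the others uniformly in $n$, for an objective that may be degenerate away from the starting minimum.

### 1.3 Structure of the paper

Section 2 describes the energy landscape. Section 3 states the results on hitting times, and Section 4 examines the double well. All proofs are in Appendix A.

## 2 Energy landscape of the Softmin dynamics

Let $M$ be $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $f\in C^3(M)$. Fix a local minimum $x_{\min}$ with $f(x_{\min})=0$ and positive definite Hessian $H$. Let $K_\delta$ be the closed ball of radius $\delta$ around it.

We write $U=nJ_\beta$ and regard it as a function either of the positions or of the values $f_k=f(x_k)$. With $\partial_k=\partial/\partial f_k$, particle $k$ has drift $-A_k\nabla f(x_k)$, where
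$$
A_k=\partial_kU=nw_k\big[1-\beta(f_k-J_\beta)\big],\qquad \sum_kA_k=n.
$$
Define
$$
u_n(r)=U(r,0,\dots,0)=\frac{nr}{1+(n-1)e^{\beta r}},\qquad
\omega_n=W\Big(\frac1{e(n-1)}\Big),\qquad r_n=\frac{1+\omega_n}\beta .
$$

**Lemma 2.1.**

(a) The function $u_n$ increases strictly on $[0,r_n]$ and decreases strictly afterwards. Moreover $u_n'\le1$ on $[0,\infty)$, and
$$
u_n(r_n)=\frac{n\omega_n}\beta,\qquad u_n''(r_n)=-\frac{n\beta\omega_n}{1+\omega_n}.
$$

(b) Let $J'$ be the Softmin Energy of the particles other than $k$. Then $J_\beta-J'$ has the sign of $f_k-J'$ and is at most $W(1/e)/\beta$.

The next estimates are the source of uniformity in $n$.

**Lemma 2.2.** Fix $F>0$. The following hold with constants independent of $n$.

(a) On $[-F,F]^n$ we have $nw_k\ge c>0$. The functions $A_k$ and $n\partial_j\partial_kU$, $j\ne k$, are bounded and Lipschitz for the maximum norm.

(b) For $r\in[0,F]$ and $\mathbf f=(f_2,\dots,f_n)\in[0,F]^{n-1}$,
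$$
u_n(r)+\sum_{j\ge2}f_je^{-\beta f_j}\le U(r,\mathbf f)\le r+\sum_{j\ge2}f_j, \tag{3}
$$
$$
U(r,\mathbf f)-U(0,\mathbf f)=u_n(r)+\frac{1-u_n'(r)+O(\max_{j\ge2}f_j)}{n-1}\sum_{j\ge2}f_j. \tag{4}
$$

(c) For small $\delta$, the potential $U$ is convex on $K_{2\delta}^n$.

*Proof.* Both lemmas are proved in Appendix A.1. ∎

## 3 Hitting Times

### 3.1 Exit times from local minima

**Definition 3.1 (Admissible Domain).** A bounded connected open set $G\ni x_{\min}$ is *admissible* if $\partial G=\partial\overline G\neq\emptyset$ and $f>0$ on $\overline G\setminus\{x_{\min}\}$. Its barrier $f^*$ is the infimum, over paths from $x_{\min}$ to $\partial G$, of the maximum of $f$ along the path.

The condition $\partial G=\partial\overline G$ says that every boundary point is a limit of exterior points. No smoothness is required. The gradient-flow basin $D$ of $x_{\min}$ is admissible if it is bounded and satisfies this condition, and its barrier is $f^*=\min_{\partial D}f$. A general $G$ may contain saddles, maxima and shallower wells. It can therefore describe a passage over a ridge and down into a deeper well.

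The swarm starts at $\bar{\mathbf x}=(x_{\min},\dots,x_{\min})$. Let $\tau_k$ be the exit time of particle $k$ from $G$, and let $\tau=\min_k\tau_k$. Put $\rho_n=\min\{f^*,r_n\}$, so that $V_{n,\beta}=u_n(\rho_n)$. For a small fixed $\delta$, depending only on $f,G,\beta$, define
$$
\operatorname{cap}=\inf\Big\{\sigma\int_G|\nabla g|^2e^{-u_n(f)/\sigma}dx:\ g\in H_0^1(G),\ g\ge1\text{ on }K_\delta\Big\},
$$
$$
\psi_n(r)=\Big(1+\frac{1-u_n'(r)}{n-1}\Big)^{-(n-1)d/2},\qquad
\lambda=\psi_n(\rho_n)\,\frac{\sqrt{\det H}}{(2\pi\sigma)^{d/2}}\,\operatorname{cap}.
$$

**Theorem 3.2.** Let $G$ be admissible and $\beta>0$. Let $n=n(\sigma)\ge2$ satisfy $\sigma\log n\to0$ as $\sigma\downarrow0$.

1. We have $\sigma\log\lambda+V_{n,\beta}\to0$, and $n\lambda\tau$ converges in law to an exponential variable of mean one.
2. If $n$ is fixed, or if $G=D$, then $n\lambda\,\mathbb E_{\bar{\mathbf x}}\tau\to1$. In particular,
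$$\sigma\log\mathbb E_{\bar{\mathbf x}}\tau-V_{n,\beta}\to0.$$
3. If $G=D$, then for every $\varepsilon>0$, with probability tending to one, all particles but one lie within $\varepsilon$ of $x_{\min}$ at time $\tau$.
4. If $M=\mathbb T^d$ and $x_{\min}$ is the unique global minimizer, then $\lambda\tau_k$ has the same exponential limit. For fixed $n$, also $\lambda\,\mathbb E_{\bar{\mathbf x}}\tau_k\to1$.

*Proof.* The full proof is in Appendix A.2. The Laplace transform of $\tau$ is the value of a variational problem in dimension $nd$. A product of one-particle test functions bounds this value from above. Freezing all particles but one bounds it from below. The two bounds match because the one-particle energy concentrates on the level $f=\rho_n$, where averaging (4) over the background gives $\psi_n(\rho_n)$. ∎

### 3.2 Explicit prefactors

Let $n$ be fixed or tend to infinity, and put $\bar r=\lim r_n$. Suppose first that $\bar r<f^*$ and that $\overline G\cap\{f=\bar r\}$ contains neither critical points nor points of $\partial G$. Each component $\Sigma$ of this set separates two components $O_\Sigma^\pm$ of $\{f\ne\bar r\}$. Define the effective conductance
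$$
\mathcal C=\min_v\sum_\Sigma\big(v(O_\Sigma^+)-v(O_\Sigma^-)\big)^2\int_\Sigma|\nabla f|\,d\mathcal H^{d-1}.
$$
Here $v$ equals $1$ on the component containing $x_{\min}$ and $0$ on the components not contained in $G$.

**Theorem 3.3.** Let $\sigma\log n\to0$.

(a) *High barriers.* For admissible $G$ in the situation just described,
$$
\frac1{n\lambda}\sim\frac{2\pi}{n\,\mathcal C}\Big(\frac n{n-1}\Big)^{\frac{(n-1)d}2}\sqrt{\frac{1+\omega_n}{n\beta\omega_n\det H}}\ (2\pi\sigma)^{\frac{d-1}2}\exp\Big(\frac{n\omega_n}{\beta\sigma}\Big).
$$
For $G=D$, the condition $\bar r<f^*$ suffices, and $\mathcal C=\int_{D\cap\{f=\bar r\}}|\nabla f|\,d\mathcal H^{d-1}$.

(b) *Low barriers.* Let $G=D$ be admissible, let $f$ be Morse, and let $f^*<\bar r$. The minimizers $z$ of $f$ on $\partial D$ are saddles with a single negative Hessian eigenvalue $-\nu_z$, and
$$
\lambda\sim\frac{\psi_n(f^*)\,u_n'(f^*)^{1-d/2}}\pi\sum_z\nu_z\sqrt{\frac{\det H}{|\det\nabla^2f(z)|}}\ e^{-u_n(f^*)/\sigma}.
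$$

(c) *Unbounded basins.* If $f$ is coercive and the hypotheses of (b) hold except for boundedness, then $n\lambda\tau$ still has the exponential limit law, with $\lambda$ given by the right side of (b).

*Proof.* See Appendix A.2. ∎

**Remark 3.4 (Comparison with the Earlier Bound).** Since $u_n(r)<r$ for $r>0$ and $W(x)<x$ for $x>0$,
$$
V_{n,\beta}<f^*,\qquad V_{n,\beta}<\frac n{e(n-1)\beta}\le\frac2e\,\overline V_\beta .
$$
For $n=100$, $\beta=10$ and $f^*=5$, we have $\overline V_\beta\approx120$ and $V_{n,\beta}\approx0.037$. When $d\ge2$ and $f^*>r_n$, the lowest passes of $U$ form $(d-1)$-dimensional manifolds. The saddles are therefore not isolated in the regime where the barrier is capped.

**Remark 3.5 (Descent and Background Fluctuations).** Suppose that one high region joins the starting well to a target well through level sets of conductances $\mathcal C_1$ and $\mathcal C_2$. Then $1/\mathcal C=1/\mathcal C_1+1/\mathcal C_2$, so the descent bottleneck of [1] affects only the prefactor. Freezing the background at $x_{\min}$ would miss the factor $(n/(n-1))^{(n-1)d/2}$, which tends to $e^{d/2}$.

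### 3.3 Relaxation from arbitrary configurations

**Theorem 3.6.** Fix $n\ge2$ and $f\in C^\infty(\mathbb T^d)$. The spectral gap $\gamma_\sigma$ of (1) satisfies
$$
-\lim_{\sigma\downarrow0}\sigma\log\gamma_\sigma\le\frac n\beta\,W(1/e).
$$
The supremum of the left side over $f$ equals the right side.

*Proof.* See Appendix A.2. ∎

Thus the barriers are capped throughout configuration space. Unlike (2), the optimal global cap grows with $n$.

## 4 The Double-Well Benchmark

Up to an additive constant, the double well used in [1] is $f(x)=(x^2-a^2)^2/4$ on $\mathbb R$. Here $x_{\min}=-a$, $D=(-\infty,0)$ and $f^*=a^4/4$.

**Proposition 4.1.** For exit from $D$:

(a) $\mathbb E_{\bar{\mathbf x}}\tau_k=\infty$ for all $n\ge2$ and all $a,\beta,\sigma>0$.

(b) For $n=2$, fixed $\beta$ and large $a$, we have $\liminf_{\sigma\downarrow0}\sigma\log\mathbb E_{\bar{\mathbf x}}\tau\ge cf^*-2/\beta$, where $c>0$ is absolute.

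*Proof.* See Appendix A.3. ∎

For $\beta f^*<1$ the exit saddles are isolated and non-degenerate. Part (a) therefore contradicts the tagged-particle statement of [1, Theorem 3.1]. Part (b) shows that boundedness cannot simply be dropped from Theorem 3.2(2). In both cases the cause is a particle that climbs the outer wall and then diffuses almost freely.

## 5 Conclusion

On bounded domains, the Softmin swarm escapes at the same rate as $n$ independent Langevin particles in the potential $u_n\circ f$, multiplied by $\psi_n(\rho_n)$. This gives the exact barrier, the prefactor and the limit law for every $\beta$ and every subexponential swarm size.

### 5.1 Limitations and Future Works

We do not determine the exit rate from unbounded basins with $f^*\ge r_n$, or the tagged exit rate outside the setting of Theorem 3.2(4). For growing $n$ and domains other than basins, we prove convergence in law but not convergence of the mean. Time-dependent $\beta$ is not treated.

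## A Technical Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** For $N>0$, let $h_N(s)=s/(1+Ne^{\beta s})$. Then
$$
h_N'(s)=\frac{1+Ne^{\beta s}(1-\beta s)}{(1+Ne^{\beta s})^2}.
$$
This changes sign once, at $\beta s=1+\omega$ with $\omega=W(1/(eN))$. There $Ne^{\beta s}=1/\omega$, so $h_N=\omega/\beta$ and $h_N''=-\beta\omega/(1+\omega)$. Apply this to $u_n=nh_{n-1}$. Also $u_n'(r)=A_1(r,0,\dots,0)\le1$, since $nw_1\le1$ and $r\ge J_\beta$. This proves (a).

For (b), the definition gives $J_\beta=J'+h_N(f_k-J')$ with $N=\sum_{j\ne k}e^{-\beta(f_j-J')}$. We have $N\ge1$ because $\min_{j\ne k}f_j\le J'$. ∎

**Proof of Lemma 2.2.** Put $b_k=1-\beta(f_k-J_\beta)$. Differentiation gives
$$
\partial_j\partial_kU=n\beta w_jw_k(b_j+b_k)-\mathbf 1_{j=k}\,n\beta w_k(1+b_k).
$$
On $[-F,F]^n$ we have $e^{-2\beta F}\le nw_k\le e^{2\beta F}$. Both $nw_k$ and $J_\beta$ are ratios of uniformly Lipschitz functions with denominator $n^{-1}\sum_je^{-\beta f_j}\ge e^{-\beta F}$. This proves (a).

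The lower bound in (3) follows from $\sum_{j\ge1}e^{-\beta f_j}\le e^{-\beta r}+n-1\le n$. The upper bound holds because the weights decrease with the values.

For (4), consider
$$
(n-1)\,\partial_j\big[U(r,\mathbf f)-U(0,\mathbf f)\big]=\int_0^r(n-1)\,\partial_1\partial_jU(s,\mathbf f)\,ds,\qquad j\ge2.
$$
By (a), this is uniformly Lipschitz in $\mathbf f$. At $\mathbf f=0$ it equals $1-u_n'(r)$, by symmetry and $\sum_kA_k=n$. Integrating from $0$ to $\mathbf f$ gives (4).

Finally,
$$
\nabla^2U[\xi,\xi]=\sum_kA_k\nabla^2f(x_k)[\xi_k,\xi_k]+\sum_{j,k}\partial_j\partial_kU\,(\nabla f(x_j)\cdot\xi_j)(\nabla f(x_k)\cdot\xi_k).
$$
On $K_{2\delta}^n$ we have $A_k=1+O(\delta^2)$. The symmetric matrix $(\partial_j\partial_kU)$ has bounded absolute row sums, so the second sum is $O(\delta^2)|\xi|^2$. This proves (c). ∎

### A.2 Proofs of Section 3

It suffices to treat sequences $\sigma\to0$ along which $n$ is constant or tends to infinity. We write $u,\bar r,\rho,V,\psi$ for the limits of $u_n,r_n,\rho_n,V_{n,\beta},\psi_n$. If $n\to\infty$, then $u(r)=re^{-\beta r}$, and all derivatives converge locally uniformly. Constants $c,C>0$ do not depend on $\sigma$ or $n$, and estimates are for small $\sigma$.

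We treat two settings together:

- for the first exit, $E=\overline G$, $\Omega=G^n$ and $m=n$;
- for Theorem 3.2(4), $E=\mathbb T^d$, $\Omega=G\times(\mathbb T^d)^{n-1}$ and $m=1$.

In both, $\tau$ denotes the exit time from $\Omega$, and $x_{\min}$ is the unique minimizer of $f$ on $E$. Let $F=\max_Ef$, and let $\mu$ be the probability measure on $E^n$ proportional to $e^{-U/\sigma}$.

Write $\mathbf x=(x,\mathbf y)$ with $\mathbf y=(x_2,\dots,x_n)$. Let $\pi$ be the probability measure on $E^{n-1}$ proportional to $e^{-U(0,\mathbf f)/\sigma}$. Set
$$
S=\frac{\sum_{j\ge2}f_j}{(n-1)\sigma},\qquad R(r,\mathbf y)=\exp\Big(-\frac{U(r,\mathbf f)-U(0,\mathbf f)-u_n(r)}\sigma\Big).
$$
Then, for a normalizing constant $Z$,
$$
\mu(dx\,d\mathbf y)=Z^{-1}e^{-u_n(f(x))/\sigma}R(f(x),\mathbf y)\,dx\,\pi(d\mathbf y). \tag{5}
$$

**Lemma A.1 (Background Particles).** Suprema below are over $r\in[0,F]$.

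(a) For some $p>1$, $\sup_r\|R(r,\cdot)\|_{L^p(\pi)}\le C$.

(b) For each small $\delta$, $\mu(\mathbf x\notin K_\delta^n)+\pi(\mathbf y\notin K_\delta^{n-1})\le e^{-c_\delta/\sigma}$.

(c) Under $\pi$, the variable $S$ is tight, and $\Delta:=\sup_r|\log R+(1-u'(r))S|\to0$ in probability. Both $\mathbb E_\pi e^{-(1-u'(r))S}$ and $\mathbb E_\pi R(r,\cdot)$ converge uniformly to $\psi(r)$.

(d) $Z\sim(2\pi\sigma)^{d/2}/\sqrt{\det H}$.

*Proof.* Suppose $n$ is constant. By (3) and Laplace's method, $(n-1)S$ converges to a Gamma variable of shape $(n-1)d/2$ and scale one. Also by (3),
$$
R^pe^{-U(0,\mathbf f)/\sigma}\le\exp\Big(-\frac{pe^{-\beta F}-(p-1)}\sigma\sum_{j\ge2}f_j\Big).
$$
For $p$ close to $1$, the integral of this is $O(\sigma^{(n-1)d/2})$. That is the order of the normalizing constant of $\pi$, so (a) follows.

Suppose $n\to\infty$. Fix $b\in\mathbb R$ and $t>0$ with $tb<e^{-\beta F}$. Jensen's inequality and (3) give
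$$
\mathbb E_\pi e^{bS}\le\big(\mathbb E_\pi e^{t(n-1)bS}\big)^{\frac1{t(n-1)}}
\le\left(\frac{\int_Ee^{-(fe^{-\beta f}-tbf)/\sigma}}{\int_Ee^{-f/\sigma}}\right)^{1/t}\longrightarrow(1-tb)^{-d/(2t)}.
$$
Letting $t\downarrow0$ yields $\limsup\mathbb E_\pi e^{bS}\le e^{bd/2}$ for every real $b$. Chernoff's bound with $b\to\pm\infty$ shows that $S\to d/2$ in probability. Since $R\le e^{CS}$ by (4), we also obtain (a).

In both cases $|U(r,\mathbf f)-U(0,\mathbf f)|\le Cr$. Hence $\int_Ee^{-u_n(f)/\sigma}R\,dx\ge c\sigma^{d/2}$ for every $\mathbf y$. Together with (a), this gives $c\sigma^{d/2}\le Z\le C\sigma^{d/2}$. It also shows that $\pi$ is at most $C$ times the $\mathbf y$-marginal of $\mu$. By (5) and (a), $\mu(x_1\notin K_\delta)\le e^{-c/\sigma}$. Exchangeability and $n=e^{o(1/\sigma)}$ now give (b).

By (b), $\max_{j\ge2}f_j\to0$ in probability, so (4) gives $\Delta\to0$. Since $1-u'\ge0$, the limit law of $S$ gives the first expectation in (c). The second follows by the uniform integrability in (a). Part (d) follows from (5) and Laplace's method, since $\psi(0)=1$ and $u_n(r)=r+O(r^2)$. ∎

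For a continuous function $\chi>0$, let $\operatorname{cap}[\chi]$ be the capacity with weight $\chi(f)e^{-u_n(f)/\sigma}$. Let $g$ be its minimizer, extended by zero. Then $0\le g\le1$ and $g=1$ on $K_\delta$. We call a *valley* any component of $\{f<\rho\}$ and, when $\rho=\bar r$, also any component of $\{f>\rho\}$.

**Lemma A.2 (One-Particle Capacity).**

(a) $\sigma\log\operatorname{cap}[\chi]\to-V$.

(b) On compact subsets of a valley $O$, the oscillation of $g$ tends to zero. There $g\to1$ if $x_{\min}\in O$, and $g\to0$ if $O\not\subset G$.

(c) For each $\varepsilon>0$, the energy of $g$ on $\{|f-\rho|\ge\varepsilon\}$ is $o(\operatorname{cap}[\chi])$.

(d) $\operatorname{cap}[\chi]\sim\chi(\rho)\operatorname{cap}$, uniformly over compact families of positive functions in $C[0,F]$.

*Proof.* (a) On the component of $\{f<\rho-\varepsilon\}$ containing $x_{\min}$, use the test function $\min\{1,(\rho-\varepsilon-f)/\varepsilon\}$, and use zero elsewhere. Its energy is at most $C_\varepsilon e^{-u_n(\rho-2\varepsilon)/\sigma}$.

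Conversely, a nearly optimal path to $\partial G$ has a connected open neighborhood $O'$ on which $f\le f^*+\varepsilon$. This neighborhood contains a ball where $g=1$ and a ball where $g=0$. The Poincaré inequality along a chain of balls gives $\int_{O'}|\nabla g|^2\ge c_\varepsilon$. Thus $\operatorname{cap}[\chi]\ge c_\varepsilon\sigma e^{-(V+2\varepsilon)/\sigma}$. Let $\varepsilon\downarrow0$.

(b) Choose a connected open set $O'\Subset O$ containing the given compact set. On $O'\cap G$ we have $u_n(f)\le V-c$. By (a), $\int_{O'}|\nabla g|^2\le e^{-c'/\sigma}$. The Poincaré inequality makes $g$ exponentially close to a constant in $L^2$ near the compact set.

There are three cases.

- If $O\not\subset G$, include an exterior ball in $O'$. The constant can be taken to be $0$, and $g$ is a subsolution of the weighted Laplace equation in $O$.
- If $x_{\min}\in O$, then $O\subset G$. Include $K_\delta$ in $O'$. The constant can be taken to be $1$, and $1-g$ is a subsolution.
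- Otherwise, $g$ is a solution in $O$.

On balls of radius $\sigma$, the weight varies by a bounded factor. Non-negative subsolutions $v$ therefore satisfy $\sup_{B(x,\sigma/2)}v\le C\sigma^{-d/2}\|v\|_{L^2(B(x,\sigma))}$ [12, Theorem 8.17]. This makes the estimate uniform.

(c) For $0\le s<t\le1$, test the equation for $g$ with $\min\{(g-s)_+,t-s\}-(t-s)g$. This shows that the energy on $\{s\le g\le t\}$ equals $(t-s)\operatorname{cap}[\chi]$. By (b), each compact subset of a valley carries a vanishing fraction of the energy. Finitely many such sets cover $\overline G\cap\{f\le\rho-\varepsilon\}$. If $\rho=\bar r$, the same holds for $\overline G\cap\{f\ge\rho+\varepsilon\}$.

If $\rho<\bar r$, take $\varepsilon<\bar r-\rho$ and a cutoff $\vartheta$ rising from $0$ to $1$ on $[\rho+\varepsilon/2,\rho+\varepsilon]$. Testing with $\vartheta(f)^2g$ bounds the remaining energy by
$$
C\int_G|\nabla\vartheta(f)|^2e^{-u_n(f)/\sigma}\le e^{-(V+c)/\sigma}.
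$$

(d) Use the minimizer for each of the weights $1$ and $\chi$ as a test function for the other, and apply (c). Uniformity follows from monotonicity and homogeneity in the weight, using a finite net. ∎

**Lemma A.3 (Confinement and Loss of Memory).** Let $\delta$ be small.

(a) If $x_k(0)\in K_\delta$, the probability that $x_k$ leaves $K_{2\delta}$ during $[0,t\wedge\tau]$ is at most $C(1+t)e^{-c_\delta/\sigma}$.

(b) Uniformly in $\mathbf x\in K_\delta^n$, the laws of $(\tau,\mathbf x_\tau)$ under $\mathbb P_{\mathbf x}$ and $\mathbb P_\mu$ are at total variation distance $o(1)$.

*Proof.* Before $\tau$ we have $J_\beta\ge0$, so $A_k\ge c$ while $x_k\in K_{2\delta}$. Put $Y=x_k-x_{\min}$. Then $A_k\nabla f(x_k)\cdot Y\ge\kappa|Y|^2$ for some $\kappa>0$. The process $e^{\kappa|Y|^2/(4\sigma)}$ has drift at most
$$
e^{\kappa|Y|^2/(4\sigma)}\Big(\frac{\kappa d}2-\frac{\kappa^2|Y|^2}{4\sigma}\Big)\le C.
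$$
Optional stopping proves (a).

Couple two swarms started in $K_\delta^n$ by reflection [13]. By Lemma 2.2(c), while both stay in $K_{2\delta}^n$, their distance has non-positive drift and quadratic variation $8\sigma t$. It starts below $2\delta\sqrt n$. Take $T=n/\sigma^2$. The probability that they fail to meet before $T$ and before leaving $K_{2\delta}^n$ is at most
$$
C\sqrt{n/(\sigma T)}+Cn(1+T)e^{-c_\delta/\sigma}=o(1).
$$
If they meet, their exit times and positions coincide. Averaging one starting point with Lemma A.1(b) proves (b). ∎

**Lemma A.4 (Absence of Traps in a Basin).** Let $\Omega=D^n$, and let $\zeta$ be the minimum of $\tau$ and the hitting time of $K_\delta^n$. For each $\eta>0$,
$$
\sup_{\mathbf x\in D^n}\mathbb P_{\mathbf x}(\zeta>e^{\eta/\sigma})\le\exp\big(-e^{\eta/(3\sigma)}\big).
$$

*Proof.* Fix a small $\varepsilon$. By compactness and $\partial D=\partial\overline D$, there is $\varepsilon_1>0$ such that every point within $\varepsilon$ of $\partial D$ is within $2\varepsilon$ of a point at distance at least $\varepsilon_1$ from $D$.

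Choose $0<\ell<1/(2\beta)$ with $\overline D\cap\{f\le\ell\}\subset K_{\delta/2}$. Let $\gamma>0$ be a lower bound for $|\nabla f|$ on $\{x\in D:f(x)\ge\ell,\ \operatorname{dist}(x,\partial D)\ge\varepsilon\}$. Put $\theta=\min\{1/(2\beta),\gamma\varepsilon/4\}$ and $q_k=f_k-J_\beta-1/\beta$, so that $A_k=-\beta nw_kq_k$.

We construct a controlled path from $\mathbf x$. Uncontrolled particles follow their drift. As soon as some particle is within $\varepsilon$ of $\partial D$, move it at unit speed to an exterior point as above, and stop. Until then, proceed as follows.

1. Run the gradient flow while all $q_k<-\theta$, and stop if all $f_k\le\ell$. Each $f_k$ is non-increasing and decreases at rate at least $c\theta\gamma^2$ while above $\ell$. This phase has bounded duration.
2. If some $q_k\ge-\theta$, impose $\dot x_k=\nabla f/|\nabla f|$ until $q_k\ge\theta$. The other particles can only lower $J_\beta$, so $\dot q_k\ge(1-A_k/n)|\nabla f|\ge\gamma/2$. This takes time at most $\varepsilon$.
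3. Resume the gradient flow. Now $f_k$ increases and $J_\beta$ decreases, so $q_k\ge\theta$ persists. Hence $f_k$ grows at rate at least $c\theta\gamma^2$, and some particle comes within $\varepsilon$ of $\partial D$ in bounded time.

The duration of the path is at most some $T$ independent of $n$ and $\mathbf x$. Its control $v$ is bounded, acts on one particle at a time, and is active for time at most $3\varepsilon$. Thus $\int|v|^2\le C\varepsilon$, with $C$ independent of $\varepsilon$.

By Lemma 2.2(a), the drift is locally Lipschitz for the norm $\max_k|x_k|$, uniformly in $n$. By Grönwall's inequality, there is $\varepsilon_2>0$ such that $\zeta\le T$ whenever
$$
\max_k\sup_{t\le T}\Big|\sqrt{2\sigma}B_k(t)-\int_0^tv_k\Big|\le\varepsilon_2 .
$$
For $v=0$, this event has probability at least $1-Cne^{-c/\sigma}\ge1/2$. By the Cameron–Martin formula and symmetry, for our control it has probability at least $\frac12e^{-C\varepsilon/\sigma}$. Choose $C\varepsilon<\eta/2$ and iterate with the Markov property. ∎

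**Proof of Theorem 3.2.**

*Step 1: the limit law.* Lemma A.2(a) gives $\sigma\log\lambda\to-V$. Fix $s>0$, put $\alpha=sm\lambda$, and define
$$
Q(\phi)=\sigma\int|\nabla\phi|^2d\mu+\alpha\int(1-\phi)^2d\mu,\qquad\phi\in H_0^1(\Omega).
$$
The killed diffusion is associated with the first term as a Dirichlet form on $H_0^1(\Omega)$ [14, Section 4.4]. Therefore the minimizer is $\phi_*(\mathbf x)=\mathbb E_{\mathbf x}[1-e^{-\alpha\tau}]$. Testing its equation with $\phi_*$ gives
$$
\min Q=\alpha\,\mathbb E_\mu e^{-\alpha\tau}. \tag{6}
$$

For an upper bound, take $\phi=b\prod_{k\le m}g(x_k)$, where $b\in[0,1]$ and $g$ is the minimizer for $\operatorname{cap}$. By (5) and Lemmas A.1(c,d) and A.2(c),
$$
\sigma\int|\nabla\phi|^2d\mu\le\frac{mb^2\sigma}Z\int_G|\nabla g|^2e^{-u_n(f)/\sigma}\,\mathbb E_\pi R(f,\cdot)\,dx=(b^2+o(1))m\lambda .
$$
By Lemma A.1(b), $\int(1-\phi)^2d\mu\to(1-b)^2$. Hence
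$$
\limsup\frac{\min Q}{m\lambda}\le\min_b\big[b^2+s(1-b)^2\big]=\frac s{1+s}.
$$

For the lower bound, Lemma A.3(b) lets us pass to a subsequence on which $\phi_*$ converges uniformly on $K_\delta^n$ to a constant $b$. For almost every $\mathbf y\in K_\delta^{n-1}$, the slice $\phi_*(\cdot,\mathbf y)$ belongs to $H_0^1(G)$ and is at least $b-o(1)$ on $K_\delta$. Suppose also that $S\le L$ and $\Delta\le\varepsilon$. Lemma A.2(d) with $\chi=e^{-(1-u')S}$ gives
$$
\sigma\int_G|\nabla_x\phi_*|^2e^{-u_n(f)/\sigma}R\,dx\ge e^{-\varepsilon}(b^2-o(1))\,e^{-(1-u'(\rho))S}\operatorname{cap}.
$$
Integrate against $\pi/Z$ and use Lemma A.1. Letting $\sigma\to0$, then $\varepsilon\to0$ and $L\to\infty$, we find that particle $1$ contributes at least $(b^2-o(1))\lambda$ to the Dirichlet form. By symmetry, so does each of the first $m$ particles. Thus
$$
\liminf\frac{Q(\phi_*)}{m\lambda}\ge b^2+s(1-b)^2\ge\frac s{1+s}.
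$$

By (6), $\mathbb E_\mu e^{-sm\lambda\tau}\to1/(1+s)$. Lemma A.3(b) transfers the exponential limit to all starting points in $K_\delta^n$, uniformly. This proves part 1 and the limit law in part 4. In particular,
$$
\sup_{\mathbf x\in K_\delta^n}\mathbb P_{\mathbf x}(m\lambda\tau>1)\to e^{-1}. \tag{7}
$$

*Step 2: the mean for a basin.* Let $\Omega=D^n$. Lemma A.4 with $\eta<V$, together with (7), gives $\sup_{\mathbf x}\mathbb P_{\mathbf x}(n\lambda\tau>2)\le1/2$. By the Markov property, $n\lambda\tau$ has uniformly exponential tails. Its mean therefore tends to $1$.

*Step 3: the mean for fixed $n$.* Let $\tau'$ be the time spent in $K_\delta^n$ before $\tau$. Apply (7) at the successive times when this occupation time reaches multiples of $1/(m\lambda)$. This gives $\mathbb P_{\bar{\mathbf x}}(m\lambda\tau'>j)\le2^{-j}$. Since $\tau'\le\tau$, Step 1 yields $\limsup m\lambda\,\mathbb E_{\bar{\mathbf x}}\tau'\le1$.

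Let $\mathcal G$ be the Green function of $\Omega$ with pole $\bar{\mathbf x}$, taken with respect to $\mu$. By reversibility, it is superharmonic, and harmonic away from the pole. Let $\Gamma$ be the sphere of radius $\sqrt\sigma$ around $\bar{\mathbf x}$. It is connected because $nd\ge2$. After rescaling by $\sqrt\sigma$, the generator has bounded coefficients near $\Gamma$. Harnack's inequality [12, Theorem 8.20] gives $\max_\Gamma\mathcal G\le C\min_\Gamma\mathcal G$.

By the maximum principle, $\mathcal G\le\max_\Gamma\mathcal G$ outside $\Gamma$ and $\mathcal G\ge\min_\Gamma\mathcal G$ inside. The inside has $\mu$-measure at least $c$. Hence
$$
\mathbb E_{\bar{\mathbf x}}(\tau-\tau')\le\mu(\mathbf x\notin K_\delta^n)\max_\Gamma\mathcal G\le Ce^{-c_\delta/\sigma}\,\mathbb E_{\bar{\mathbf x}}\tau'.
$$
Thus $\limsup m\lambda\,\mathbb E_{\bar{\mathbf x}}\tau\le1$. Fatou's lemma gives the matching lower bound. Parts 2 and 4 follow.

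*Step 4: only one particle escapes.* Let $\Omega=D^n$, and let $\delta$ be arbitrarily small. By Lemma A.3(b), we may start from $\mu$. Fix a small $\eta>0$ and set $t_*=e^{(V+\eta)/\sigma}$ and $h=e^{\eta/\sigma}$. Choose $\varepsilon$ so that $u_n\ge V-\eta$ on $[\rho-\varepsilon,\rho+\varepsilon]$. Consider the grid of multiples of $\sigma$ in $[0,t_*]$.

With probability tending to one, the following three events hold.

- We have $3h<\tau<t_*$, by Step 1.
- From each grid time before $\tau$, the swarm exits or visits $K_\delta^n$ within time $h$, by Lemma A.4.
- Up to $\tau$, no $f_k$ changes by more than $\varepsilon$ within a grid interval. Indeed, the drift is bounded, so each particle and interval has failure probability at most $Ce^{-c/\sigma^2}$.

On these events, the swarm visits $K_\delta^n$ during $[\tau-2h,\tau)$, and the exiting particle $k$ then reaches the level $\rho$. Thus $|f_k-\rho|\le\varepsilon$ at some grid time in $[\tau-3h,\tau)$.

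The law of the killed process at any time is dominated by $\mu$. By (5), Lemma A.1 and Hölder's inequality,
$$
\mu(|f_k-\rho|\le\varepsilon)\le e^{-(V-2\eta)/\sigma},
$$
$$
\mu(|f_k-\rho|\le\varepsilon,\ x_j\notin K_\delta\text{ for some }j\ne k)\le e^{-(V-2\eta+c_\delta)/\sigma}.
$$
Apply Lemma A.3(a) over a time $3h$, and sum over $k$ and the grid. The probability that a second particle lies outside $K_{2\delta}$ at $\tau$ is at most
$$
o(1)+C\,\frac{t_*}\sigma\,n^2h\,e^{-(V-2\eta+c_\delta)/\sigma}=o(1)+e^{(4\eta-c_\delta+o(1))/\sigma}.
$$
Here $c_\delta$ does not depend on $\eta$. Taking $\eta<c_\delta/5$ proves part 3. ∎

**Proof of Theorem 3.3.**

(a) The flow of $\nabla f/|\nabla f|^2$ gives disjoint collars $\Sigma\times[-\varepsilon,\varepsilon]$ in $G$ on which $f(p,t)=\bar r+t$. Their volume element is $(1+O(\varepsilon))|\nabla f(p)|^{-1}d\mathcal H^{d-1}dt$. Also $|\nabla g|\ge|\nabla f|\,|\partial_tg|$, with equality when $g$ depends only on $t$. On each fiber, Cauchy–Schwarz gives
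$$
\int|\partial_tg|^2e^{-u_n(\bar r+t)/\sigma}dt\ge\frac{|g(p,\varepsilon)-g(p,-\varepsilon)|^2}{I},
$$
where
$$
I=\int_{-\varepsilon}^\varepsilon e^{u_n(\bar r+t)/\sigma}dt\sim\sqrt{\frac{2\pi\sigma}{|u_n''(r_n)|}}\,e^{u_n(r_n)/\sigma}.
$$
By Lemma A.2(b), the endpoint values converge along subsequences to a function $v$ allowed in the definition of $\mathcal C$. Hence $\operatorname{cap}\ge(1-O(\varepsilon)-o(1))\sigma\mathcal C/I$. Note that $\mathcal C>0$, since $M$ is connected.

Conversely, take an optimal $v$ outside the collars and interpolate inside them with $\partial_tg$ proportional to $e^{u_n(\bar r+t)/\sigma}$. This function belongs to $H^1_0(G)$ and has energy $(1+O(\varepsilon))\sigma\mathcal C/I$. Letting $\varepsilon\downarrow0$ and inserting Lemma 2.1(a) gives the formula.

If $G=D$, then $f>\bar r$ on $\partial D$, and $x_{\min}$ is the only critical point in $D$. Every component of $\{f\ne\bar r\}$ contained in $D$ contains a local extremum, so it contains $x_{\min}$. Thus $v$ jumps from $1$ to $0$ across every $\Sigma$.

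(b) The set $\partial D$ is invariant under the gradient flow, so each minimizer $z$ is critical. It is not a local minimum of $f$. Nearby points off its local stable manifold flow into $\{f<f^*\}$ and so do not lie on $\partial D$. Both $D$ and its exterior accumulate at $z$. The stable manifold must therefore separate a neighborhood of $z$. Hence $z$ has index one, and $D$ is locally one side of that manifold.

Flatten it by coordinates $(t,y)$ whose differential at $z$ is orthogonal. In a small box, $D=\{t>0\}$ and
$$
u_n(f)=u_n(f^*)+\tfrac12\big(-\kappa t^2+y^\top Py\big)+o(t^2+|y|^2).
$$
Here $\kappa=u_n'(f^*)\nu_z$ and $\kappa\det P=u_n'(f^*)^d|\det\nabla^2f(z)|$.

For $|y|\le L\sqrt\sigma$, we have $g(0,y)=0$, and $g(\varepsilon,y)\to1$ by Lemma A.2(b). Apply Cauchy–Schwarz in $t$, integrate in $y$, and let $L\to\infty$. The box contributes at least
$$
(1-o(1))\,\sigma\sqrt{\frac{2\kappa}{\pi\sigma}}\ \frac{(2\pi\sigma)^{(d-1)/2}}{\sqrt{\det P}}\ e^{-u_n(f^*)/\sigma}. \tag{8}
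$$

For the upper bound, choose $\varepsilon'$ with $f^*+3\varepsilon'<\bar r$ and $f>f^*+3\varepsilon'$ on $\partial D$ outside the open boxes. Take a cutoff of $f$ that falls from $1$ to $0$ on $[f^*+\varepsilon',f^*+2\varepsilon']$. In each box, multiply it by
$$
\int_0^{(t/\sqrt\sigma)\wedge L}e^{-\kappa s^2/2}ds\Big/\int_0^Le^{-\kappa s^2/2}ds .
$$
For small $\sigma$, the result lies in $H^1_0(D)$, because the cutoff vanishes where this factor differs from $1$ on the lateral faces. The cutoff costs $O(e^{-(V+c)/\sigma})$. The remaining energy matches (8) as $L\to\infty$. Summing over $z$ proves (b).

(c) Choose a regular value $\ell\in(f^*,\bar r)$. The set $G=D\cap\{f<\ell\}$ is admissible, and the computation in (b) applies to it unchanged. Use the grid of Step 4 above. Up to probability $o(1)$, an exit through $\{f=\ell\}$ requires $f_k\in[\ell-\varepsilon,\ell]$ at an earlier grid time. By (5), this has probability at most
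$$
C(t_*/\sigma)\,n\,\sigma^{-d/2}e^{-u_n(\ell-\varepsilon)/\sigma}.
$$
This tends to zero for small $\varepsilon,\eta$, since $u(\ell)>V$. The exits from $G$ and $D$ therefore coincide with probability tending to one. ∎

**Proof of Theorem 3.6.** Let $\Phi(\mathbf x,\mathbf x')$ be the infimum of $\max U$ over paths joining $\mathbf x$ to $\mathbf x'$. For a smooth potential on a compact connected manifold, Holley, Kusuoka and Stroock [15] prove
$$
-\lim_{\sigma\downarrow0}\sigma\log\gamma_\sigma=\max_{\mathbf x,\mathbf x'}\big[\Phi(\mathbf x,\mathbf x')-U(\mathbf x)-U(\mathbf x')\big]+\min U. \tag{9}
$$

Let $z$ minimize $f$, and put $\mathbf z=(z,\dots,z)$ and $b=W(1/e)/\beta$. Among the particles not at $z$, choose one of largest value and move it to $z$. By Lemma 2.1(b), $J_\beta$ starts at or above $J'$, never exceeds $J'+b$, and ends at or below $J'$. Repeating gives $\Phi(\mathbf x,\mathbf z)\le U(\mathbf x)+nb$. Joining two configurations through $\mathbf z$ bounds (9) by $nb$.

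For optimality, take $f(x)=L\sin^2(\pi x^1)$ with $L>r_2$. Let $\mathbf x$ have one particle at $z$ and the others at maximizers. Then $U(\mathbf x)\le n(n-1)Le^{-\beta L}$. On any path to $\mathbf z$, the second smallest value equals $r_2=b+1/\beta$ at some time. At that time,
$$
\sum_j(f_j-b)e^{-\beta f_j}\ge-b+(r_2-b)e^{-\beta r_2}=0,
$$
so $U\ge nb$. Thus (9) is at least $nb-n(n-1)Le^{-\beta L}$. Let $L\to\infty$. ∎

### A.3 Proofs of Section 4

**Proof of Proposition 4.1(a).** Here constants may depend on all parameters. Let $Y=\min_jf_j$. Since $w_j\le e^{-\beta(f_j-Y)}$, we have
$$
0\le J_\beta-Y\le n/(e\beta),\qquad |A_j|\le Ce^{-\beta(f_j-Y)/2}. \tag{10}
$$
A particle attaining the minimum has $A_j\ge1$, and $-f'^2+\sigma f''\le C_0-f$. The Itô–Tanaka formula gives
$$
dY\le(C_0-Y)\,dt+dN,
$$
where the local martingale $N$ is driven by the noise of a particle attaining the minimum. By (10), the drift of $|\mathbf x|^2$ is at most $C(1+Y)$. Hence $|\mathbf x|^2+CY$ has drift bounded above, and there is no explosion.

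Put $\xi=-x_k$, and let $T$ be the exit time from $\{\xi>\xi_0,\ Y<f(\xi)/2\}$. Take $\xi_0$ large. In this region, (10) shows that $A_k<0$ and that $\xi$ has bounded non-negative drift. Particle $k$ does not attain the minimum, so $\xi$ and $N$ have zero covariation. Set
$$
\Psi=\xi+\kappa\xi^{-1/2}-\xi^{-5/2}Y,\qquad \kappa=\frac{4C_0}{3\sigma}.
$$
For large $\xi_0$ we have $\partial_\xi\Psi\ge0$, and the drift of $\Psi$ is at least
$$
\xi^{-5/2}\Big[\tfrac34\sigma\kappa-C_0+\big(1-\tfrac{35}4\sigma\xi^{-2}\big)Y\Big]\ge0 .
$$
Moreover $\Psi\le2\xi$. On the boundary of the region, $\Psi\le2\xi_0$, because $\xi^{-5/2}f(\xi)$ grows like $\xi^{3/2}$.

Start with $\xi>3\xi_0$ and $Y<1$, so that $\Psi(0)>2\xi_0$. If $\mathbb ET<\infty$, then $\sup_{t\le T}\xi_t$ is integrable. The local submartingale $\Psi(t\wedge T)$ is then bounded above by an integrable variable. This gives $\Psi(0)\le\mathbb E\Psi(T)\le2\xi_0$, a contradiction.

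Thus $\mathbb E\tau_k\ge\mathbb ET=\infty$ from these configurations. By ellipticity, they are reached from $\bar{\mathbf x}$ before $\tau_k$ with positive probability. ∎

**Proof of Proposition 4.1(b).** Keep $x_2=-a$ and move $x_1$ to $-2a-2$ at speed $|\nabla U|+\varepsilon$. The action $\frac14\int|\dot{\mathbf x}+\nabla U|^2$ of this path is at most $2\max u_2+O(\varepsilon)<2/\beta$. By the Freidlin–Wentzell lower bound [16], for small $\sigma$ the swarm reaches
$$
\{x_1<-2a-1,\ |x_2+a|<a/4\}
$$
before $\tau$ with probability at least $e^{-2/(\beta\sigma)}$. Restart it there.

Consider the region $\{x_1<-2a,\ |x_2+a|<a/2\}$. For large $a$, the first bound in (10) gives $A_1<0$, and hence $A_2=2-A_1>1$. So $x_1$ drifts to the left. When $|x_2+a|\ge a/4$, the particle $x_2$ drifts towards $-a$ at speed at least $c_0a^3$, with $c_0$ absolute. The swarm stays in the region until time $T$ on the intersection of two independent events:

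- $\sqrt{2\sigma}B_1\le1$ on $[0,T]$;
- $\sqrt{2\sigma}B_2$ oscillates by at most $a\min\{c_0,1/10\}$ on each of the consecutive intervals of length $a^{-2}$ covering $[0,T]$.

Indeed, for $x_2$ to cross the band $a/4\le|x_2+a|\le a/2$ outwards in time $s$, its noise increment must be at least $a/4+c_0a^3s$. The second event excludes this.

Take $T=e^{c_1a^4/\sigma}$ with $c_1$ a small absolute constant. The first event has probability at least $cT^{-1/2}$. The second has probability tending to one, by a Gaussian union bound. Therefore
$$
\mathbb E_{\bar{\mathbf x}}\tau\ge c\,e^{-2/(\beta\sigma)}T^{1/2},
$$
which proves the claim since $f^*=a^4/4$. ∎
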